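# Lower Bounds for Discrete and Private Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a pure ε-differentially private mechanism can gain over the K-norm mechanism by exploiting a discrete data domain. We measure worst-case expected error in the norm of the sensitivity polytope. For sums over any finite domain spanning $\mathbb R^d$, we prove that no mechanism reduces the K-norm error by more than a fraction $\varepsilon^2/2$. The order is tight as $\varepsilon\to0$, since the simplest ripple mechanism gains about $\varepsilon^2/6$. For fixed $\varepsilon$ and $d\to\infty$, we also determine the optimal error for the sum, count, and vote statistics up to a factor $1+o(1)$, and show that the known ripple mechanisms attain it.

## 1. Introduction

A differentially private (DP) algorithm (Dwork et al., 2006) must hide every change that one record can cause in a statistic. The K-norm mechanism (Hardt and Talwar, 2010) hides more than that. It takes the convex hull $P\subset\mathbb R^d$ of the possible changes and adds noise with density proportional to $e^{-\varepsilon\|z\|_P}$, which protects every point of $P$. Its expected error in the norm $\|\cdot\|_P$ is exactly $d/\varepsilon$.

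When records come from a finite domain, only finitely many points of $P$ need protection. Joseph et al. (2026) designed *ripple mechanisms* to exploit this and gave efficient samplers for three problems:

1. **Sum.** Records are vectors in $\{-1,0,1\}^d$ with at most $k$ nonzero entries.
2. **Count.** Records are vectors in $\{0,1\}^d$ with at most $k$ nonzero entries.
3. **Vote.** Records are permutations of $(0,1,\dots,d-1)$.

They evaluated their mechanisms $\mathcal R_{\rm SUM}$, $\mathcal R_{\rm COUNT}$, and $\mathcal R'_{\rm VOTE}$ by simulating the fraction of the K-norm error that each one removes. We call this fraction the *gain*. They also proved that the first two are optimal among discrete additive mechanisms when $k=1$.

We ask how large the gain can be, both for these problems and over all finite domains.

### 1.1. Contributions

Let OPT be the infimal error of an ε-DP mechanism for the sum of the records. Error is the expected $\|\cdot\|_P$ distance from the true sum, in the worst case over databases of all sizes. Mechanisms may have real outputs and need not be additive.

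Our main result is a lower bound that holds for every domain.

**Theorem 1 (Section 4)** *For every finite domain spanning $\mathbb R^d$ and every $\varepsilon>0$,*
$$\mathrm{OPT}\ \ge\ \Big(1-\frac{\varepsilon^2}{2}\Big)\frac d\varepsilon .$$
*The same holds with $\frac12$ replaced by $\frac29+\frac18e^{\varepsilon/2}$.*

At $k=1$, $\mathcal R_{\rm SUM}$ adds independent two-sided geometric noise to each coordinate. Its error is $d/\sinh\varepsilon$, so its gain is $\varepsilon^2/6-O(\varepsilon^4)$. Hence, in every dimension and for $\varepsilon\le1$, the largest gain over all domains and all mechanisms is $\Theta(\varepsilon^2)$. At $\varepsilon=0.1$, for example, it lies between $0.16\%$ and $0.36\%$. We do not determine the best constant, and we leave open whether $\mathrm{OPT}\ge d/\sinh\varepsilon$ always holds.

Our other results show that all three mechanisms of Joseph et al. are asymptotically optimal at every fixed privacy level.

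**Theorem 2 (Section 5)** *Fix $\varepsilon>0$ and let $d\to\infty$. For Sum and for Count, uniformly over $1\le k\le d$, both OPT and the error of the ripple mechanism equal*
$$(1+o(1))\,\frac{d}{k\sinh(\varepsilon/k)} .$$

**Theorem 3 (Section 6)** *Fix $\varepsilon>0$ and let $d\to\infty$. For Vote, $\mathrm{OPT}\ge d/\varepsilon-O(d^{3/4}\log^{1/4}d)$, and the error of $\mathcal R'_{\rm VOTE}$ is $(1+o(1))\,d/\varepsilon$.*

For fixed $k$, the best possible gain for Sum and Count therefore tends to $1-\frac{\varepsilon/k}{\sinh(\varepsilon/k)}$. For Vote it tends to zero, although the gains simulated by Joseph et al. appear to grow with $d$.

The proof of Theorem 1 writes the noise as a nonnegative combination of $d$ vertices of $P$. Privacy controls the integer parts of the coefficients, but these alone bound the gain only by about $\varepsilon/2$. The work lies in controlling the fractional parts. The vertices involved depend on the noise, and $P$ may have exponentially many. We show that it is nevertheless enough to smooth the noise along $\lfloor4d/3\rfloor$ fixed directions.

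### 1.2. Related Work

Optimal integer-valued mechanisms are known in one dimension (Ghosh et al., 2009; Geng and Viswanath, 2014). Joseph et al. (2026) proved that the ripple mechanism is optimal among additive mechanisms on $\mathbb Z^d$ when $P$ is "well-behaved" and has a normalized matching property, which they established for the $\ell_1$ ball. Theorem 1 is not exact, but it assumes nothing about $P$ and does not need a lattice.

Joseph and Yu (2024) gave efficient K-norm mechanisms for the three problems above. Kulesza et al. (2025) showed that staircase noise is optimal when the whole unit ball must be protected. That result does not constrain mechanisms that protect only a finite set. Packing arguments (Hardt and Talwar, 2010; Boedihardjo et al., 2024) apply broadly, but they lose constant factors and so cannot detect a gain of order $\varepsilon^2$.

The closest precedent for our smoothing step is due to Hillebrand et al. (2026). They convert one-dimensional discrete Laplace noise into Laplace or staircase noise by adding bounded noise. We also use several standard ideas:

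- the reduction to additive noise by averaging (see Bhaskara et al., 2012);
- the splitting of a simplicial cone into translates of a parallelotope (Stanley, 1980);
- the description of a marginal's score as a conditional expectation (Stam, 1959; Carlen, 1991);
- an exchange argument for D-optimal designs (see Madan et al., 2019).

## 2. Preliminaries

Throughout, $\mathcal X$ is a finite set spanning $\mathbb R^d$. A database $D$ is a finite multiset of points of $\mathcal X$, and $\Sigma D$ is its sum.

**Definition 4 (Dwork et al. (2006))** *A mechanism $\mathcal M$ is* ε-DP *if $\mathbb P[\mathcal M(D)\in B]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in B]$ for all Borel sets $B$ and all $D,D'$ that differ by adding or removing one record.*

**Definition 5** *The* sensitivity set *is $S=\mathcal X\cup-\mathcal X$. The* sensitivity polytope *$P$ is its convex hull, and $\|\cdot\|$ denotes the norm with unit ball $P$. The* error *of $\mathcal M$ is $\sup_D\mathbb E\|\mathcal M(D)-\Sigma D\|$, and OPT is its infimum over ε-DP mechanisms.*

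**Definition 6** *A random vector $Z\in\mathbb R^d$ is* private *if $\mathbb P[Z+v\in B]\le e^\varepsilon\,\mathbb P[Z\in B]$ for all $v\in S$ and all Borel $B$. It is* regular *if it has a positive $C^1$ density $f$ with $\nabla\log f$ bounded. Its* score *is then $\nabla\log f(Z)$.*

A regular $Z$ is private exactly when $f(x+v)\ge e^{-\varepsilon}f(x)$ for all $x\in\mathbb R^d$ and $v\in S$. Adding an independent random vector preserves both privacy and regularity. The following reduction is proved in Section 7.

**Lemma 7** *For every $\eta>0$ there is a regular private $Z$ with $\mathbb E\|Z\|\le\mathrm{OPT}+\eta$.*

Regularity is only a technical convenience. The score of this $Z$ may be arbitrarily large.

## 3. A Lower Bound for Smooth Noise

This section bounds the error of private noise in terms of its score. Proofs appear in Section 8.

### 3.1. Integer Parts

Triangulate the boundary of $P$ using only vertices of $P$, all of which lie in $S$. The cones over the simplices partition $\mathbb R^d$ up to a null set. A point $x$ in the cone spanned by $v_1,\dots,v_d$ has a unique expansion
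$$x=\sum_{i=1}^d(n_i+u_i)v_i,\qquad n_i\in\mathbb Z_{\ge0},\quad u_i\in[0,1). \tag{1}$$
Since the $v_i$ lie on one facet, $\|x\|=\sum_i(n_i+u_i)$.

**Lemma 8** *Let $X$ be regular and private. Conditioned on the cone containing $X$, each integer part satisfies $\mathbb E[n_i]\ge1/(e^\varepsilon-1)$.*

To reach $d/\varepsilon$, each fractional part would need to have mean
$$\mu:=\frac1\varepsilon-\frac1{e^\varepsilon-1}\in\Big(0,\frac12\Big).$$
Privacy alone does not ensure this. For geometric noise, all the fractional parts are zero.

### 3.2. Fractional Parts

In one dimension, the mean can fall below $\mu$ only if the score fluctuates.

**Lemma 9** *Let $u$ have a positive $C^1$ density $\rho$ on $[0,1]$ with $\rho(1)\ge e^{-\varepsilon}\rho(0)$. Then*
$$\mathbb E[u]\ \ge\ \mu-\frac{e^{\varepsilon/2}}{16}\sqrt{\operatorname{Var}\big(\rho'(u)/\rho(u)\big)} .$$

In higher dimensions, we reveal the fractional parts one at a time. The conditional expectations of the score form a martingale, and the fluctuation at step $i$ is controlled by its $i$th increment. The increments are orthogonal however the $v_i$ are arranged. As a result, a single quantity bounds the total loss in all cones.

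**Lemma 10** *Let $X$ be regular and private, with score $g$. Let $Q$ be a symmetric matrix with $vv^\top\preceq Q$ for all $v\in S$. Then*
$$\mathbb E\|X\|\ \ge\ \frac d\varepsilon-\frac{e^{\varepsilon/2}}{16}\sqrt{d\cdot\mathbb E[g^\top Qg]} .$$

## 4. General Sensitivity Sets

To apply Lemma 10, we smooth the given noise until its score is small. Proofs of the next two lemmas appear in Section 9.

### 4.1. Smoothing Along One Direction

The triangle inequality would charge a constant for adding a random step along $w\in S$. However, a mean-zero step raises the expected norm only near a kink of the norm, and private noise is rarely near one.

**Lemma 11** *Let $Z$ be regular and private, and let $w\in S\setminus\{0\}$. Let $\xi$ be independent of $Z$, with density $1-|t|$ on $[-1,1]$. Then:*

1. *$\mathbb E\|Z+\xi w\|\le\mathbb E\|Z\|+\varepsilon/6$.*
2. *The score $g$ of $Z+\xi w$ satisfies $\mathbb E\langle g,w\rangle^2\le\varepsilon^2$.*

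### 4.2. Choosing the Directions

A few directions control all of $S$.

**Lemma 12** *For every $m\ge d$ there are $w_1,\dots,w_m\in S\setminus\{0\}$, not necessarily distinct, such that*
$$vv^\top\preceq\frac{d}{m+1-d}\sum_{j=1}^mw_jw_j^\top\qquad\text{for all }v\in S.$$

### 4.3. The Lower Bound

**Proof of Theorem 1** Take $Z$ from Lemma 7. Take $w_1,\dots,w_m$ from Lemma 12 with $m=\lfloor4d/3\rfloor$. Since $m+1-d>d/3$, the matrix $Q=3\sum_jw_jw_j^\top$ satisfies the hypothesis of Lemma 10.

Let $X=Z+\sum_j\xi_jw_j$, with independent $\xi_j$ as in Lemma 11. Applying part 1 of that lemma $m$ times gives
$$\mathbb E\|X\|\le\mathbb E\|Z\|+\tfrac29\varepsilon d.$$
For each $j$, the vector $X-\xi_jw_j$ is regular, private, and independent of $\xi_j$. Part 2 therefore shows that the score $g$ of $X$ satisfies
$$\mathbb E[g^\top Qg]=3\sum_j\mathbb E\langle g,w_j\rangle^2\le4d\varepsilon^2.$$
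Applying Lemma 10 to $X$ and letting $\eta\to0$ gives
$$\mathrm{OPT}\ \ge\ \frac d\varepsilon-\Big(\frac29+\frac{e^{\varepsilon/2}}8\Big)\varepsilon d .$$
For $\varepsilon\le1$, the coefficient in parentheses is below $0.43$. For $\varepsilon>1$, Lemmas 7 and 8 give
$$\mathrm{OPT}\ge\frac d{e^\varepsilon-1}\ge\frac d\varepsilon-\frac d2\ge\frac d\varepsilon-\frac{\varepsilon d}2. \qquad\blacksquare$$

## 5. Sum and Count

A ripple mechanism adds noise supported on a lattice $\Gamma$, with mass proportional to $e^{-\varepsilon\ell(x)}$. Here $\ell(x)$ is the index of the level set containing $x$. For Sum and Count, $\Gamma=\mathbb Z^d$.

Put $a(x)=\max(\|x\|_\infty,\|x\|_1/k)$, and let $x_+$ and $x_-$ be the positive and negative parts of $x$. Joseph et al. (2026, Lemmas 15, 32, 92, and 93) give the following formulas.

- For Sum, $\|x\|=a(x)$ and $\ell(x)=\lceil a(x)\rceil$.
- For Count, $\|x\|=a(x_+)+a(x_-)$ and $\ell(x)=\lceil a(x_+)\rceil+\lceil a(x_-)\rceil$.

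In both problems, therefore,
$$\frac{\|x\|_1}k\le\|x\|\le\frac{\|x\|_1}k+2\|x\|_\infty\quad\text{on }\mathbb R^d, \tag{2}$$
$$\|x\|\le\ell(x)\le\|x\|+2\quad\text{on }\Gamma. \tag{3}$$
Proofs of the lemmas in this section appear in Section 10.

### 5.1. Lower Bounds

For large $k$, we combine Lemma 10 with Gaussian smoothing. The resulting bound holds for every domain.

**Lemma 13** *Let $Q$ be as in Lemma 10 and let $G\sim\mathcal N(0,Q)$. Then*
$$\mathrm{OPT}\ \ge\ \frac d\varepsilon-\frac{e^{\varepsilon/4}}2\sqrt{d\cdot\mathbb E\|G\|} .$$

For constant $k$, we show that in the limit each coordinate must be $(\varepsilon/k)$-private.

**Lemma 14** *Fix $k$ and $\varepsilon$, and let $d\to\infty$. For Sum and Count,*
$$\mathrm{OPT}\ge(1-o(1))\frac d{k\sinh(\varepsilon/k)}.$$

### 5.2. Error of the Ripple Mechanism

The matching upper bounds come from estimates of the normalizing constant.

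**Lemma 15** *Fix $\varepsilon$ and let $d\to\infty$.*

1. *Suppose that (3) holds and that every point of $\mathbb R^d$ is within $\|\cdot\|$-distance $r=o(d)$ of $\Gamma$. Then the ripple mechanism has error at most $(1+o(1))\,d/\varepsilon$.*
2. *For Sum and Count with fixed $k$, it has error at most $(1+o(1))\,d/(k\sinh(\varepsilon/k))$.*

**Proof of Theorem 2** By passing to subsequences, it suffices to treat constant $k$ and $k\to\infty$. The constant case follows from Lemma 14 and part 2 of Lemma 15.

Suppose $k\to\infty$, so that $k\sinh(\varepsilon/k)\to\varepsilon$. Every $v\in S$ has $\|v\|_2^2\le k$, so we may take $Q=kI$. By (2) and $k\le d$,
$$\mathbb E\|G\|\le\frac d{\sqrt k}+2\sqrt{2k\log(2d)}=o(d).$$
Lemma 13 then gives $\mathrm{OPT}\ge(1-o(1))\,d/\varepsilon$. By (2), every point is within distance $d/(2k)+1=o(d)$ of $\mathbb Z^d$. Part 1 of Lemma 15 gives the matching upper bound. ∎

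## 6. Vote

Let $d\ge2$, and write $h(x)=\sum_ix_i/\binom d2$ for the height of $x$. Joseph et al. (2026, Theorem 98) describe the Vote polytope as a prism over the permutohedron. Its norm is
$$\|x\|=\max\Bigg(|h(x)|,\ \max_{\emptyset\ne I\subsetneq[d]}\frac{2\sum_{i\in I,\,j\notin I}(x_i-x_j)}{d\,|I|\,(d-|I|)}\Bigg)\ \le\ \frac4d\|x\|_\infty. \tag{4}$$

The mechanism $\mathcal R'_{\rm VOTE}$ protects an enlarged sensitivity set. Our lower bound uses only the true one. It therefore also shows that removing the enlargement would not help to first order.

**Proof of Theorem 3** Every $v\in S$ has $\|v\|_2^2\le d^3$, so take $Q=d^3I$. By (4), $\mathbb E\|G\|\le4\sqrt{2d\log(2d)}$. Lemma 13 gives the lower bound.

For $\mathcal R'_{\rm VOTE}$, the level $\ell(x)$ of $x\in\mathbb Z^d$ is the least $n$ such that $x\in i\Pi_d-(n-i)\Pi_d$ for some $0\le i\le n$, where $\Pi_d$ is the permutohedron (Joseph et al., 2026, Definition 40). Since $\Pi_d$ is symmetric about its center, these sets are the slices of $nP$ at heights $-n,-n+2,\dots,n$.

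The support of the noise is thus $\Gamma=\{x\in\mathbb Z^d:h(x)\in\mathbb Z\}$. Moreover, $\ell(x)$ is the least integer $n\ge\|x\|$ with the parity of $h(x)$, which gives (3).

The lattice $\Gamma$ contains $(d-1)\mathbf 1$ and all integer vectors with coordinate sum zero. Every point is therefore within $\ell_\infty$ distance $d$ of $\Gamma$, and by (4) within $\|\cdot\|$-distance $4$. Part 1 of Lemma 15 gives the upper bound. ∎

## References

Aditya Bhaskara, Daniel Dadush, Ravishankar Krishnaswamy, and Kunal Talwar. Unconditional differentially private mechanisms for linear queries. In *STOC*, 2012.

March Boedihardjo, Thomas Strohmer, and Roman Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329, 2024.

Eric Carlen. Superadditivity of Fisher's information and logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 1991.

Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

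Quan Geng and Pramod Viswanath. The optimal mechanism in differential privacy. In *ISIT*, 2014.

Arpita Ghosh, Tim Roughgarden, and Mukund Sundararajan. Universally utility-maximizing privacy mechanisms. In *STOC*, 2009.

Moritz Hardt and Kunal Talwar. On the geometry of differential privacy. In *STOC*, 2010.

Quentin Hillebrand, Jacob Imola, Rasmus Pagh, and Sia Sejer. Privacy by postprocessing the discrete Laplace mechanism. arXiv:2605.06502, 2026.

Matthew Joseph and Alexander Yu. Some constructions of private, efficient, and optimal K-norm and elliptic Gaussian noise. In *COLT*, 2024.

Matthew Joseph, Alex Kulesza, Yuyan Wang, and Alexander Yu. Ripple mechanisms for discrete and private statistics. In *COLT*, 2026.

Alex Kulesza, Ananda Theertha Suresh, and Yuyan Wang. General staircase mechanisms for optimal differential privacy. In *AISTATS*, 2025.

Vivek Madan, Mohit Singh, Uthaipon Tantipongpipat, and Weijun Xie. Combinatorial algorithms for optimal design. In *COLT*, 2019.

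A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.

Richard Stanley. Decompositions of rational convex polytopes. *Annals of Discrete Mathematics*, 1980.

## 7. Proofs From Section 2

**Proof of Lemma 7** Let $\mathcal M$ be ε-DP with error at most $\mathrm{OPT}+\eta/2$. Let $D_n$ be a random database in which the points of $\mathcal X$ have independent multiplicities, each uniform on $\{1,\dots,n\}$. Put $Z_n=\mathcal M(D_n)-\Sigma D_n$.

Fix $v\in S$. Add or remove one copy of a fixed record to obtain $D_n'$ with $\Sigma D_n'=\Sigma D_n-v$. The laws of $D_n$ and $D'_n$ are within total variation distance $1/n$. For every continuous $\phi:\mathbb R^d\to[0,1]$, privacy of $\mathcal M$ gives
$$\mathbb E\phi(Z_n+v)=\mathbb E\phi\big(\mathcal M(D_n)-\Sigma D'_n\big)\le e^\varepsilon\,\mathbb E\phi\big(\mathcal M(D_n')-\Sigma D'_n\big)\le e^\varepsilon\Big(\mathbb E\phi(Z_n)+\frac1n\Big).$$
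The $Z_n$ have bounded expected norm, so a subsequence converges weakly to some $Z_\infty$. The displayed inequality shows that $Z_\infty$ is private. By lower semicontinuity, $\mathbb E\|Z_\infty\|\le\mathrm{OPT}+\eta/2$.

A vector $L$ with independent logistic coordinates is regular. Take $Z=Z_\infty+\delta L$, with $L$ independent of $Z_\infty$ and $\delta>0$ small. ∎

## 8. Proofs From Section 3

**Proof of Lemma 8** Translation by $v_i$ maps the part of the cone with $n_i=j$ onto the part with $n_i=j+1$. Hence $\mathbb P[n_i=j+1]\ge e^{-\varepsilon}\,\mathbb P[n_i=j]$. Multiplying by $j+1$ and summing over $j\ge0$ gives $\mathbb E[n_i]\ge e^{-\varepsilon}(\mathbb E[n_i]+1)$, which implies the claim. ∎

**Proof of Lemma 9** We use the Stein kernel of the truncated exponential distribution,
$$\kappa(t)=\frac{t-p(t)}\varepsilon,\qquad\text{where }p(t)=\frac{e^{\varepsilon t}-1}{e^\varepsilon-1}.$$
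It satisfies $\kappa(0)=\kappa(1)=0$ and $\kappa'(t)-\varepsilon\kappa(t)=\mu-t$. Convexity of $p$ gives $\kappa\ge0$ on $[0,1]$. Hoeffding's lemma gives
$$\varepsilon t=\log\big(1-p(t)+p(t)e^\varepsilon\big)\le\varepsilon p(t)+\varepsilon^2/8,$$
so $\kappa\le1/8$.

Set
$$\beta=\frac{\mathbb E[\kappa(u)]}{\mathbb E[e^{\varepsilon u}]}\in\Big[0,\frac18\Big],\qquad\psi(t)=\beta e^{\varepsilon t}-\kappa(t).$$
Then $\mathbb E\psi(u)=0$ and $\psi'(t)-\varepsilon\psi(t)=t-\mu$. Integration by parts gives
$$\mathbb E[u]-\mu=\mathbb E\psi'(u)=\beta\big(e^\varepsilon\rho(1)-\rho(0)\big)-\operatorname{Cov}\Big(\psi(u),\frac{\rho'(u)}{\rho(u)}\Big).$$
The first term is nonnegative by hypothesis.

A mean-zero variable with values in $[-a,b]$ has variance at most $ab$. Since $\beta-\frac18\le\psi\le\beta e^\varepsilon$, we get
$$\operatorname{Var}\psi(u)\le\Big(\frac18-\beta\Big)\beta e^\varepsilon\le\frac{e^\varepsilon}{256}.$$
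Cauchy–Schwarz now bounds the covariance as required. ∎

**Proof of Lemma 10** Let $F$ be the density of $X$. Condition on $X$ lying in the cone spanned by $v_1,\dots,v_d$, and expand $X$ as in (1). All expectations are conditional on this event until the last step.

The vector of fractional parts has density
$$R(u)\ \propto\sum_{n\in\mathbb Z_{\ge0}^d}F\Big(\sum_i(n_i+u_i)v_i\Big),\qquad u\in[0,1]^d.$$
Because $\nabla\log F$ is bounded, each term and its gradient are at most a fixed multiple of that term's integral over the cube. The series and its derivatives therefore converge uniformly, and $R$ is positive and $C^1$. It has two further properties.

- Termwise differentiation gives $\partial_i\log R(u)=\mathbb E[\langle g,v_i\rangle\mid u]$.
- Privacy, applied termwise, gives $R|_{u_i=1}\ge e^{-\varepsilon}R|_{u_i=0}$.

Define the martingale $g_i=\mathbb E[g\mid u_1,\dots,u_i]$ for $0\le i\le d$, with increments $\Delta_i=g_i-g_{i-1}$. Let $\rho_i$ be the conditional density of $u_i$ given $u_1,\dots,u_{i-1}$. Integrating $R$ over $u_{i+1},\dots,u_d$ shows that
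$$\rho_i(1)\ge e^{-\varepsilon}\rho_i(0),\qquad\frac{\rho_i'(u_i)}{\rho_i(u_i)}=\langle g_i,v_i\rangle .$$
Given $u_1,\dots,u_{i-1}$, the variable $\langle g_i,v_i\rangle$ has mean $\langle g_{i-1},v_i\rangle$. Its conditional variance is thus the conditional expectation of $\langle\Delta_i,v_i\rangle^2$, and $\langle\Delta_i,v_i\rangle^2\le\Delta_i^\top Q\Delta_i$. Lemma 9 and Jensen's inequality give
$$\mathbb E[u_i]\ge\mu-\frac{e^{\varepsilon/2}}{16}\sqrt{\mathbb E[\Delta_i^\top Q\Delta_i]}.$$

Martingale increments are orthogonal, so
$$\sum_{i=1}^d\mathbb E[\Delta_i^\top Q\Delta_i]\le\mathbb E[g_d^\top Qg_d]\le\mathbb E[g^\top Qg].$$
Summing over $i$ and using Cauchy–Schwarz and Lemma 8,
$$\mathbb E\|X\|=\sum_i\big(\mathbb E[n_i]+\mathbb E[u_i]\big)\ge\frac d\varepsilon-\frac{e^{\varepsilon/2}}{16}\sqrt{d\cdot\mathbb E[g^\top Qg]}.$$
Finally, average over the cones and use the concavity of the square root. ∎

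## 9. Proofs From Section 4

**Proof of Lemma 11** Let $f$ be the density of $Z$.

*Part 1.* Condition on the line $x+\mathbb Rw$ containing $Z$, and write $Z=x+sw$. The function $s\mapsto\|x+sw\|$ is convex and piecewise linear. It is also 1-Lipschitz, because $\pm w\in P$. It therefore equals an affine function plus a finite sum $\sum_ba_b|s-b|$, where $a_b\ge0$ and $\sum_ba_b\le1$.

Adding $\xi$ to $s$ does not change the mean of the affine part. For the other terms, direct integration gives
$$J(t):=\mathbb E|t+\xi|-|t|=\tfrac13(1-|t|)_+^3 .$$
It suffices to show that $\mathbb E J(s-b)\le\varepsilon/6$ for every $b$.

Let $p$ be the conditional density of $s$, and let $\bar p(t)=\sum_{n\in\mathbb Z}p(t+n)$. Then $\bar p$ is 1-periodic and $\int_0^1\bar p=1$. Privacy gives
$$\bar p(t)\ge p(t)\sum_{n\in\mathbb Z}e^{-\varepsilon|n|}=p(t)\coth(\varepsilon/2).$$
Also, $\sum_nJ(t+n)=\frac13\big(t^3+(1-t)^3\big)\le\frac13$ for $t\in[0,1]$, and this sum is 1-periodic. Hence
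$$\mathbb EJ(s-b)\le\tanh(\varepsilon/2)\int_0^1\bar p(t)\sum_nJ(t+n-b)\,dt\le\frac{\tanh(\varepsilon/2)}3\le\frac\varepsilon6.$$

*Part 2.* Let $F$ be the density of $Z+\xi w$. Writing $y_t=x+(t-1)w$, we have
$$F(x)=\int_0^1\big[(1-t)f(y_t+w)+tf(y_t)\big]dt,\qquad\partial_wF(x)=\int_0^1\big[f(y_t+w)-f(y_t)\big]dt.$$
By Cauchy–Schwarz,
$$\frac{(\partial_wF(x))^2}{F(x)}\le\int_0^1\frac{\big(f(y_t+w)-f(y_t)\big)^2}{(1-t)f(y_t+w)+tf(y_t)}\,dt.$$
Integrate over $x$, substitute $y=y_t$, and then integrate over $t$. This gives
$$\mathbb E\langle g,w\rangle^2\le\int\big(f(y+w)-f(y)\big)\log\frac{f(y+w)}{f(y)}\,dy.$$
By privacy, the logarithm is at most $\varepsilon$ in absolute value, and
$$|f(y+w)-f(y)|\le\tanh(\varepsilon/2)\big(f(y+w)+f(y)\big).$$
The integral is therefore at most $2\varepsilon\tanh(\varepsilon/2)\le\varepsilon^2$. ∎

**Proof of Lemma 12** Choose $w_1,\dots,w_m\in S\setminus\{0\}$ to maximize the determinant of $M=\sum_jw_jw_j^\top$. Since $S$ spans $\mathbb R^d$, this determinant is positive.

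Fix a nonzero $v\in S$, and put $w_{m+1}=v$ and $M'=M+vv^\top$. By Cauchy–Binet, $\det M'$ is the sum of the squared determinants of all $d$-element subfamilies of $w_1,\dots,w_{m+1}$. Each subfamily omits $m+1-d$ indices, so by maximality
$$(m+1-d)\det M'=\sum_{j=1}^{m+1}\det\big(M'-w_jw_j^\top\big)\le(m+1)\det M.$$
Since $\det M'=(1+v^\top M^{-1}v)\det M$, we obtain $v^\top M^{-1}v\le d/(m+1-d)$. This is equivalent to the claim. ∎

## 10. Proofs From Section 5

**Proof of Lemma 13** The matrix $Q$ is positive definite because $S$ spans $\mathbb R^d$. Take $Z$ from Lemma 7, independent of $G$, and let $X=Z+sG$ for some $s>0$.

The score of $X$ is $g=-s^{-1}\mathbb E[Q^{-1}G\mid X]$. By Jensen's inequality, $\mathbb E[g^\top Qg]\le d/s^2$. Lemma 10 and the triangle inequality give
$$\mathbb E\|Z\|\ge\frac d\varepsilon-\frac{e^{\varepsilon/2}d}{16s}-s\,\mathbb E\|G\|.$$
Optimize over $s$ and let $\eta\to0$. ∎

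**Proof of Lemma 14** Pass to a sequence of dimensions along which $\mathrm{OPT}/d$ tends to its lower limit $c$. The K-norm mechanism shows that $c\le1/\varepsilon$.

In each dimension, take $Z$ from Lemma 7 with $\eta=1$ and permute its coordinates uniformly at random. This preserves privacy and expected norm. By (2), every coordinate then has mean absolute value at most $kc+o(1)$.

Pad these vectors with zeros. They form a tight family in $\mathbb R^{\mathbb N}$, so a subsequence converges weakly to an exchangeable sequence $Y$ with $\mathbb E|Y_1|\le kc$. Both sensitivity sets contain $\pm(e_1+\dots+e_k)$, and the privacy inequalities for these two shifts pass to $Y$.

By de Finetti's theorem, the $Y_i$ are i.i.d. conditionally on a random distribution $\nu$. This distribution is determined by $(Y_i)_{i>k}$, so the two shifts leave it unchanged. For any event $A$ determined by $\nu$ and any interval $B$, apply privacy to the event $A\cap\{Y_1,\dots,Y_k\in B\}$. This gives
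$$\mathbb E\big[\mathbf 1_A\,\nu(B\pm1)^k\big]\le e^\varepsilon\,\mathbb E\big[\mathbf 1_A\,\nu(B)^k\big].$$
Hence, almost surely, $\nu(B\pm1)\le e^{\varepsilon/k}\nu(B)$ for all half-open intervals with rational endpoints, and so for all Borel $B$.

Let $\nu_+$ and $\nu_-$ be the translates of $\nu$ by $+1$ and $-1$. Both lie between $e^{-\varepsilon/k}\nu$ and $e^{\varepsilon/k}\nu$. Since $\nu$ almost surely has a finite mean,
$$2=\int y\,d(\nu_+-\nu_-)\le2\sinh(\varepsilon/k)\int|y|\,d\nu.$$
Taking expectations gives $kc\ge\mathbb E|Y_1|\ge1/\sinh(\varepsilon/k)$. ∎

**Proof of Lemma 15** Let $Z$ be the ripple noise and let $N(t)=\sum_{x\in\Gamma}e^{-t\ell(x)}$. For $0<t<\varepsilon$, we have $\mathbb Ee^{(\varepsilon-t)\ell(Z)}=N(t)/N(\varepsilon)$. By (3) and Jensen's inequality,
$$\mathbb E\|Z\|\le\mathbb E\,\ell(Z)\le\frac{\log N(t)-\log N(\varepsilon)}{\varepsilon-t}. \tag{5}$$

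*Part 1.* The lattice $\Gamma$ has a fundamental domain inside $rP$. Compare each term of $N(t)$ with the integral of $e^{-t\|x\|}$ over the corresponding translate of this domain. By (3), for fixed $t$,
$$N(t)=\frac{e^{O(r+1)}}{\det\Gamma}\int e^{-t\|x\|}dx=e^{o(d)}\,\frac{d!\operatorname{vol}(P)}{\det\Gamma}\,t^{-d}.$$
Then (5) gives
$$\limsup_{d\to\infty}\frac{\mathbb E\|Z\|}d\le\frac{\log(\varepsilon/t)}{\varepsilon-t}.$$
Letting $t\uparrow\varepsilon$ proves the claim.

*Part 2.* We have $\sum_{x\in\mathbb Z^d}e^{-t\|x\|_1/k}=\coth(t/2k)^d$. For fixed $t$ and $k$, a union bound shows that at least half of this sum comes from points with $\|x\|_\infty=O(\log d)$. By (2) and (3),
$$\log N(t)=d\log\coth(t/2k)+O(\log d).$$
Substitute this into (5), let $d\to\infty$, and then let $t\uparrow\varepsilon$. The claim follows from
$$-\frac{\mathrm d}{\mathrm dt}\log\coth(t/2k)=\frac1{k\sinh(t/k)}. \qquad\blacksquare$$
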